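\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Pw}{\mathbf{P}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Err}{\mathrm{Err}}

\title{\bf\Large Beyond One-Step Consistency:\\ Finite-Sample Rates for the RNA Velocity Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Yang and Zhou showed that the generator of the Gaussian-cosine random walk on $n$ cells in $\R^d$ has error $O(\sqrt\epsilon+N^{-1/2})$, where $\epsilon$ is the bandwidth and $N=n\epsilon^{d/2}$. This gives the rate $n^{-1/(d+2)}$. We prove that the sampling errors of successive steps largely cancel. For the same transition matrix, for $d\ge2$ and up to factors $n^{o(1)}$, four results are obtained: (1) The limiting flow and its generator are recovered with error $\sqrt\epsilon+N^{-1}$, which gives the rate $n^{-1/(d+1)}$ at $\epsilon=n^{-2/(d+1)}$. (2) The term $N^{-1}$ only changes the speed along the true streamlines, and its coefficient is explicit. After this change of speed, the rate is $n^{-1/d}$ for $d\ge3$ and $n^{-2/5}$ for $d=2$. (3) Truncated mean first hitting times converge at the rate $n^{-1/(d+1)}$. (4) The flow error in (1) is sharp whenever the coefficient in (2) is nonzero, and no Markov chain on the cells has a better exponent than $1/d$.
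\end{abstract}

\section{Introduction}

Single-cell RNA sequencing observes each cell only once. RNA velocity \cite{Manno,Bergen} supplies the missing direction of development by attaching a vector to every cell. For downstream analysis these vectors are turned into a random walk on the cells, from which fates and transition times are computed \cite{Lange}. It is therefore important to know how well this walk represents the underlying dynamics when the sample is finite.

The continuum limits of such walks were identified by Li, Shi, Wu and Zhou \cite{I}. Following Singer's analysis of graph Laplacians \cite{Singer}, Li, Wang, Yang and Zhou \cite[Theorem 3]{II} bounded the sampling error of the one-step generator of the Gaussian-cosine scheme. They derived the bandwidth $\epsilon=n^{-2/(d+2)}$ and the error $n^{-1/(d+2)}$. They also asked whether streamlines are recovered more accurately than the operator, and what the large-sample limit of the mean first hitting time is. Generator limits for directed kernels have since been developed further in \cite{ODK,Finsler}. Multi-step estimates are known for PageRank on directed geometric graphs \cite{YCO} and for the heat semigroup on symmetric graphs \cite{CW}, and in both works the sampling error is that of the one-step estimate. Homogenization goes beyond one-step consistency for symmetric graph Laplacians \cite{AV}, but it uses a variational structure that the velocity kernel lacks.

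Despite this progress, a one-step estimate ignores a basic feature of a directed walk: it keeps entering parts of the sample that it has not seen. In this paper we quantify the resulting cancellation. The main contributions are as follows.
\begin{itemize}
\item \textbf{Multi-Step Error.} Over $k$ steps, the sampling fluctuation is not $k$ times that of one step. The factor is $k^{1/4}$ for $d=2$ and $n^{o(1)}$ for $d\ge3$. The case $k=1$ is the estimate of \cite{II}, made uniform over the cells at the cost of a factor $n^{o(1)}$.
\item \textbf{Bandwidth Selection.} What accumulates is a change of speed of order $1/N$. This leads to smaller bandwidths and better exponents for the flow, the generator and the streamlines.
\item \textbf{Transition Time.} We identify the limit of the truncated mean first hitting time of a downstream region, with a rate.
\item \textbf{Optimality.} We prove lower bounds for the scheme and for all Markov chains on the cells.
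\end{itemize}

Several ideas come from other fields. Averaging local errors along a Markov chain was used for upwind schemes in \cite{DL}, and ODE limits of navigation rules on Poisson points were obtained in \cite{BM}. For walks in i.i.d.\ lattice environments, the speed was expanded at low disorder in \cite{Sabot}, fluctuations of the mean position were related to intersections of two walks in \cite{RS,Joseph}, and heat kernel bounds were improved scale by scale in \cite{Berger,Peretz}. These lattice results do not apply here, because nearby rows of the transition matrix are dependent, the degree diverges, and the density and direction vary. We handle the dependence by exponential auxiliary variables, a device familiar for normalized random measures \cite{JLP}. We also use the dyadic martingale decomposition of \cite{PUW}.

Sections 2, 3 and 4 treat the multi-step error, the transition time and the lower bounds, respectively. Section 5 concludes. The longer proofs are in the Appendix.

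\section{Multi-step error and the choice of kernel bandwidth}

\subsection{Problem setup}

Let $d\ge2$, and let the cells $s_1,\dots,s_n\in\R^d$ be i.i.d.\ with density $q$. Let $\Omega$ be an open set on which $q$ is $C^2$ and positive, and on which the deterministic velocity field $v$ is $C^3$ and nonzero. Put $\hat v=v/|v|$. The Gaussian-cosine kernel is
$$
k_\epsilon(x,y)=h\Big(\frac{|x-y|^2}{\epsilon}\Big)\,g\big(\cos\langle y-x,v(x)\rangle\big)\quad(y\ne x),\qquad k_\epsilon(x,x)=w_0\ge0 .
$$
We assume that $h$ is measurable and not almost everywhere zero, with $0\le h(r)\le Ce^{-cr}$. We assume that $g$ is positive, Lipschitz, non-decreasing and non-constant on $[-1,1]$. This includes the choice $h(r)=e^{-r}$, $g=\exp$ of \cite{II}. The matrix $P$ is obtained by normalizing the rows of $(k_\epsilon(s_i,s_j))$. At a zero row the walk stays put, and rows of cells outside $\Omega$ may be arbitrary. We write $(X_k)$ for the walk, $\Pw_x,\Ew_x$ for its law and expectation given the sample, and $\mathbb P,\mathbb E$ for those of the sample.

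The step length and the effective number of neighbors are
$$\delta=\sqrt\epsilon,\qquad N=n\delta^d .$$
For a unit vector $\ee$, let $p_\ee(z)=m_0^{-1}h(|z|^2)g(\ee\cdot z/|z|)$, with $m_0$ chosen so that $\int p_\ee=1$, and set $p_\ee(0)=p_0:=w_0/m_0$. The mean of $p_\ee$ is $\mu\ee$ with $\mu>0$. The limiting generator is $\mathcal L=\mu\,\hat v\cdot\nabla$, and $\Phi_t$ denotes the flow of $\mu\hat v$. In this notation the estimate of \cite{II} reads
\begin{equation}\label{old}
\big|\delta^{-1}(P-I)f(x)-\mathcal Lf(x)\big|=O\big(\delta+N^{-1/2}\big).
\end{equation}
Adding it up over $k$ steps leads to the error $k\delta(\delta+N^{-1/2})$ for $P^kf-f\circ\Phi_{k\delta}$.

Fix $T,\eta>0$ and a compact set $\KK\subset\Omega$. Throughout the paper,
$$n^{-1/d+\eta}\le\delta\le n^{-\eta}.$$
A pair $(x,k)$ is \emph{admissible} if $x$ is a cell, $1\le k\le T/\delta$, and $\Phi_t(x)\in\KK$ for $0\le t\le k\delta$. For families of random variables, $Y\prec Z$ means the following: for all $\alpha,D>0$ and all large $n$, with probability at least $1-n^{-D}$, the bound $|Y|\le n^\alpha Z$ holds for all members of the family at once. The norm $\|f\|_{C^m}$ bounds $f$ and its first $m$ derivatives on $\R^d$.

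Finally, let $S_m$ be a sum of $m$ independent vectors with density $p=p_\ee$, and define
\begin{equation}\label{kappa}
\kappa=-\mu p_0-\sum_{m\ge1}\mathbb E\Big[\mu\,p(-S_m)+\Big(\frac{S_m\cdot\ee}{m}-\mu\Big)p(S_m)\Big].
\end{equation}
The series converges geometrically. Indeed, $(1+|z|)p(\pm z)\le Ce^{-uz\cdot\ee}$, and $\mathbb Ee^{-uS_1\cdot\ee}<1$ for small $u>0$. The value of $\kappa$ does not depend on $\ee$.

\subsection{Error estimate and algorithmic insight}

Put $\chi_k=k^{1/4}$ if $d=2$, and $\chi_k=1$ if $d\ge3$.

\begin{thm}[Finite-sample approximation of the flow]\label{main}
There is a deterministic function $c_n$, depending only on $n$, $d$, $h$, $g$ and $w_0$, such that locally uniformly in $\Omega$
\begin{equation}\label{speed}
c_n\Big(\frac1{Nq(x)}\Big)=\mu+\frac{\kappa}{Nq(x)}+O\Big(\frac{\log^Cn}{N^2}\Big),
\end{equation}
and such that the flow $\Psi_t$ of the field $c_n(1/(Nq))\,\hat v$ satisfies
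\begin{equation}\label{mainest}
\big|P^kf(x)-f(\Psi_{k\delta}x)\big|\prec\|f\|_{C^2}\,\delta\,\big(k\delta+\chi_kN^{-1/2}\big)
\end{equation}
uniformly over admissible $(x,k)$ and all $f$. Moreover, for all $\alpha,D>0$ and large $n$, with probability at least $1-n^{-D}$ every admissible pair satisfies
\begin{equation}\label{path}
\Pw_x\Big(|X_j-\Psi_{j\delta}x|\le n^\alpha\sqrt\delta\ \text{ and }\ |X_j-X_{j-1}|\le n^\alpha\delta\ \text{ for }1\le j\le k\Big)\ge1-n^{-D}.
\end{equation}
\end{thm}

The proof is given in Appendix \ref{appB}. Taking $k=1$ in \eqref{mainest} returns \eqref{old}, up to the factor $n^\alpha$. The improvement comes from larger $k$.

\begin{cor}\label{cor}
The following estimates hold uniformly in $f$.
\begin{itemize}
\item[(a)] \emph{Flow.} For admissible $(x,k)$,
$$|P^kf(x)-f(\Phi_{k\delta}x)|\prec\|f\|_{C^2}\Big(\sqrt\epsilon+\frac1{n\epsilon^{d/2}}\Big).$$
\item[(b)] \emph{Generator.} Let $k=\lceil\delta^{-2/3}\rceil$ and $\mathcal L^\sharp=(2P^{3k}-9P^{2k}+18P^k-11I)/(6k\delta)$. For all cells $x\in\KK$,
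$$|\mathcal L^\sharp f(x)-\mathcal Lf(x)|\prec\|f\|_{C^4}\Big(\sqrt\epsilon+\frac1{n\epsilon^{d/2}}\Big).$$
\item[(c)] \emph{Streamlines.} If $v\cdot\nabla f=0$ in $\Omega$, then for admissible $(x,k)$,
$$|P^kf(x)-f(x)|\prec\|f\|_{C^2}\big(\delta+\mathbf 1_{d=2}\,\delta^{3/4}N^{-1/2}\big).$$
\end{itemize}
\end{cor}

\begin{proof}
The flows $\Psi$ and $\Phi$ have the same streamlines, so (c) follows from \eqref{mainest}. By \eqref{speed} we have $|\Psi_tx-\Phi_tx|\le Ct/N$, and hence
\begin{equation}\label{true}
|P^kf(x)-f(\Phi_{k\delta}x)|\prec\|f\|_{C^2}\big(k\delta(\delta+N^{-1})+\delta\chi_kN^{-1/2}\big).
\end{equation}
Since $\delta\chi_k\le C\delta^{1/2}$ and $\delta^{1/2}N^{-1/2}\le\delta+N^{-1}$, this gives (a).

For (b), enlarge $\KK$ slightly and apply \eqref{true} with $k$, $2k$ and $3k$. The difference formula in $\mathcal L^\sharp$ is exact for cubic polynomials in time. On $t\mapsto f(\Phi_tx)$ its error is therefore $O((k\delta)^3)=O(\delta)$. The remaining error is $\prec\delta+N^{-1}+N^{-1/2}\chi_k/k$, and $\chi_k/k\le k^{-3/4}\le\delta^{1/2}$.
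\end{proof}

Thus the sampling term $1/(\sqrt n\,\epsilon^{d/4})$ of \cite{II} is replaced by its square, using only powers of the same matrix. Balancing the terms gives the following choices, up to arbitrarily small losses in the exponents.
\begin{center}
\begin{tabular}{lll}
\hline
Quantity & Bandwidth $\epsilon$ & Error\\
\hline
One-step generator \cite{II} & $n^{-2/(d+2)}$ & $n^{-1/(d+2)}$\\
Flow $\Phi$, generator $\mathcal L^\sharp$ & $n^{-2/(d+1)}$ & $n^{-1/(d+1)}$\\
Flow $\Psi$, streamlines ($d\ge3$) & $n^{-2/d}$ & $n^{-1/d}$\\
Flow $\Psi$, streamlines ($d=2$) & $n^{-4/5}$ & $n^{-2/5}$\\
\hline
\end{tabular}
\end{center}
For $d=3$, the dimension of the experiment in \cite{II}, the exponent rises from $1/5$ to $1/4$ for the flow and to $1/3$ for the streamlines.

\begin{remark}
The three terms in \eqref{kappa} come from staying at the current cell, from returning to an earlier cell, and from the sample points shared by the row normalizations along the path. All three effects are symmetric about the axis $\hat v$. This is why they change the speed but not the direction.
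\end{remark}

\section{Convergence of the transition time}

\subsection{Problem setup}

Let $\varphi\in C^2(\Omega)$ satisfy $v\cdot\nabla\varphi>0$. Let $A=\{x\in\Omega:\varphi(x)\ge0\}$ be the target region, and let $\tau^A$ be its first hitting time. Consider a compact set $\KK_0\subset\{\varphi<0\}$ whose trajectories stay in $\Omega$ up to time $T$, with $\varphi>0$ on $\Phi_T(\KK_0)$. Define $t_A(x)$ by $\varphi(\Phi_{t_A(x)}x)=0$. Rare excursions into other branches can dominate the mean hitting time \cite[Section 5]{II}, so we truncate at $K=\lfloor T/\delta\rfloor$ steps.

\subsection{Limit of the mean first hitting time}

\begin{thm}\label{hit}
Uniformly over the cells $x\in\KK_0$,
$$\big|\delta\,\Ew_x\min(\tau^A,K)-t_A(x)\big|\prec\delta+N^{-1}.$$
\end{thm}

\begin{proof}
Take for $\KK$ a small compact neighborhood of $\bigcup_{0\le t\le T}\Phi_t(\KK_0)$. By the implicit function theorem, $t_A$ is $C^2$ near $\KK$ if negative values are allowed. Extend it from $\KK$ to a function $f$ with $\|f\|_{C^2}<\infty$. Then $f\circ\Phi_t=f-t$ along trajectories in $\KK$.

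Put $\tau=\min(\tau^A,K)$. By \eqref{path}, outside an event of $\Pw_x$-probability $n^{-D}$ we have $\tau<K$, the pair $(X_\tau,K-\tau)$ is admissible, and $|f(X_\tau)|\le Cn^\alpha\delta$. Apply Corollary \ref{cor}(a) to both sides of
$$P^Kf(x)=\Ew_x\big[(P^{K-\tau}f)(X_\tau)\big].$$
Up to errors $\prec\delta+N^{-1}$, the left side is $t_A(x)-K\delta$ and the right side is $\delta\Ew_x\tau-K\delta$.
\end{proof}

\section{Optimality of the rates}

\subsection{Problem setup}

Fix a closed ball $B\subset\Omega$, and fix $T_1>0$ such that trajectories from $B$ stay in $\Omega$ up to time $T_1$. For a stochastic matrix $\Pi$ on the cells, a time step $\tau>0$ and a flow $\Xi\in\{\Phi,\Psi\}$, define
$$
\Err(\Pi,\tau,\Xi)=\sup\big|\Pi^{\lfloor t/\tau\rfloor}f(x)-f(\Xi_tx)\big| .
$$
The supremum is over $\|f\|_{C^2}\le1$, cells $x\in B$, and $0\le t\le T_1$. The pair $(\Pi,\tau)$ may depend on the sample, on $q$ and on $v$ in any way.

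\subsection{Lower bounds}

\begin{thm}\label{lower}
(a) We have $\delta\prec\Err(P,\delta,\Phi)$. If $\kappa\ne0$, then $\delta+N^{-1}\prec\Err(P,\delta,\Phi)$.

(b) For both $\Xi=\Phi$ and $\Xi=\Psi$, we have $n^{-1/d}\prec\inf_{\Pi,\tau}\Err(\Pi,\tau,\Xi)$.
\end{thm}

The proof is given in Appendix \ref{appC}. By \eqref{kappa}, $\kappa$ is a strictly decreasing affine function of the self-weight $w_0$. So for every $h$, $g$ and $d$, and for all but at most one $w_0$, the flow error at $\delta=n^{-\beta}$, $0<\beta<1/d$, is exactly $n^{-\min(\beta,\,1-d\beta)+o(1)}$. The best bandwidth for the flow is then $n^{-2/(d+1)}$. For $d\ge3$, part (b) shows that the Gaussian-cosine walk approximates $\Psi$ with the best exponent available to any chain on the cells.

\section{Discussion and conclusion}

The bandwidth that minimizes the one-step error is too large for multi-step quantities. Along the walk, the sampling fluctuations cancel and leave a density-dependent change of speed of order $1/N$. Streamlines are unaffected by this change, which confirms the suggestion in \cite{II} that they converge faster than the operator. The dependence on the dimension remains, and by Theorem \ref{lower}(b) no other choice of weights removes it from the flow error.

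Some questions are left open. Our estimates lose a factor $n^{o(1)}$ and require $N\ge n^{d\eta}$. We have not determined for particular kernels whether the exceptional self-weight with $\kappa=0$ exists, and we do not prove that the planar exponent $2/5$ is sharp. As in the finite-sample theorem of \cite{II}, the cells have a density in $\R^d$ and the velocities are exact. Noisy velocities and zeros of $v$ are not covered.

\appendix

\section{Proof of some lemmas}\label{appA}

Put $\ell=\lceil\log^2n\rceil$, $M=\ell^4$ and $L=\ell^5$, and take $n$ large. The constants $C,c>0$ may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event is \emph{overwhelming} if its complement has negligible probability. We write $B_r$ for the ball of radius $r$ about the origin.

\subsection{The local model}

In this appendix, lengths are measured in units of $\delta$. The cells form a Poisson process $\omega$ on $\R^d$ with intensity $\lambda$, and the directions are given by a unit field $\ee(y)$. For a fixed unit vector $\ee_0$ we assume
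\begin{equation}\label{model}
cN\le\lambda\le CN,\qquad|\nabla^i\log\lambda|+|\nabla^i\ee|\le C\delta^i\quad(i=1,2),\qquad\ee\cdot\ee_0\ge\tfrac12 .
\end{equation}
We restrict $p_\ee$ to $|z|\le\ell$ and renormalize, keeping the same symbol. This changes its moments negligibly. The walk jumps from $y$ to $s\in\omega$ with probability proportional to $p(y,s)=p_{\ee(y)}(s-y)$. Let $b(y)$ and $\Sigma^\omega(y)$ be the mean and covariance of this step. Let $\Sigma(\ee)$ be the covariance of $p_\ee$, which is uniformly positive definite and Lipschitz in $\ee$.

We use the Mecke formula \cite[Theorem 4.4]{LP}: for $F\ge0$,
$$
\mathbb E\sum_{z_1,\dots,z_m\in\omega\text{ distinct}}F(z_1,\dots,z_m,\omega)=\int\mathbb EF(z_1,\dots,z_m,\omega\cup\{z_1,\dots,z_m\})\prod_i\lambda(z_i)\,\dd z_i .
$$
In particular, suppose that a property of $(x,\omega\cup\{x\})$ is overwhelming, uniformly in the deterministic point $x\in B_{5n}$. Then with overwhelming probability it holds at all cells of $B_{5n}$.

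\begin{lem}[Regular samples]\label{reg}
Let $\mathcal E$ be the event that every cell $y\in B_{5n}$ satisfies
$$
\sum_{s\in\omega}p(y,s)\ge\frac{\lambda(y)}2,\qquad|b(y)-\mu\ee(y)|+\|\Sigma^\omega(y)-\Sigma(\ee(y))\|\le\ell^2(N^{-1/2}+\delta).
$$
Then $\mathcal E$ is overwhelming, also when one deterministic point is added to $\omega$. On $\mathcal E$, a walk started at a cell of $B_{4n}$ satisfies, except with negligible probability,
\begin{equation}\label{ball}
(X_j-X_i)\cdot\ee_0\ge a(j-i)-\ell^3\qquad(0\le i\le j\le n^{2/3}),\qquad a:=\mu/8 .
\end{equation}
\end{lem}

\begin{proof}
Fix $y$ and a monomial $\phi$ of degree at most two. The sum $\sum_sp(y,s)\phi(s-y)$ has bounded terms, variance $O(N)$, and mean $\lambda(y)(\int p_{\ee(y)}\phi+O(\delta))$. By Bernstein's inequality its deviation is at most $\ell\sqrt N$ with overwhelming probability. Added points contribute $O(1)$. The Mecke formula now gives the first claim.

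On $\mathcal E$ we have $b\cdot\ee_0\ge2a$, and the steps have length at most $\ell$. For $m=j-i$, Azuma's inequality bounds the probability that \eqref{ball} fails by $\exp(-(am+\ell^3)^2/(8m\ell^2))\le e^{-a\ell/2}$. Sum over $i$ and $j$.
\end{proof}

\subsection{The effective speed}

We define an auxiliary chain that remembers its last $M$ steps. Fix a unit vector $\ee$, write $p=p_\ee$, and let $0\le\theta\le\ell^{-20}$. A state is a list of $M$ pairs $(\tau_j,z_j)\in[0,\ell]\times B_\ell$, each a holding time and a displacement, with the most recent pair first. Put
$$
Y_j=-(z_1+\dots+z_j),\quad V=\{0,Y_1,\dots,Y_M\},\quad\Lambda(z)=\sum_{j=1}^M\tau_j\,p(z-Y_j),\quad w=\sum_{s\in V}p(s).
$$
Let $\mathsf d_s$ be the unit mass at $s$. On $t\le\ell$, the next pair $(t,z)$ has the law
\begin{equation}\label{K}
K_\theta=\Big[\theta\sum_{s\in V}p(s)\mathsf d_s(\dd z)+p(z)e^{-\theta\Lambda(z)-\theta tp(z)}\dd z\Big]e^{-U(t)}\dd t,\qquad
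U(t)=\theta tw+\int e^{-\theta\Lambda}\,\frac{1-e^{-\theta tp}}{\theta}\,\dd z,
\end{equation}
with $U(t)=t$ when $\theta=0$. The bracket has total mass $U'(t)$, and $U(t)\ge t/2$ for $t\le\ell$. The missing mass $e^{-U(\ell)}$ is therefore negligible, and we assign it to the pair $(0,0)$. The new pair enters the list and the oldest one leaves.

The law $K_0$ does not depend on the state. Start the chain from $M$ independent pairs with law $K_0$. The construction is invariant under the orthogonal maps fixing $\ee$, and $d\ge2$. Hence the mean of the $L$-th displacement is a multiple of $\ee$. We call it $c_n(\theta)\ee$. By rotation, $c_n$ does not depend on $\ee$.

\begin{lem}[Effective speed]\label{eff}
From any initial state and for any $k\ge L/2$, the mean of the $k$-th displacement differs negligibly from $c_n(\theta)\ee$. Moreover $|c_n'|+|c_n''|\le\ell^C$, and both $c_n(0)-\mu$ and $c_n'(0)-\kappa$ are negligible.
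\end{lem}

\begin{proof}
We have $w\le CM$, $\Lambda\le CM\ell$, and $\theta^{-1}(1-e^{-\theta tp})=\int_0^tpe^{-\theta up}\dd u$. Differentiating \eqref{K} gives $\|\partial_\theta^iK_\theta\|_{TV}\le C\ell^{6i}$ for $i=1,2$, uniformly in the state. After $M$ steps, the state is thus within $CM\ell^6\theta\le1/4$ of the law $K_0^{\otimes M}$ in total variation, whatever its initial value. Any two initial laws are therefore within $2^{-\lfloor k/M\rfloor}$ after $k$ steps, which proves the first claim. The product rule gives the derivative bounds. The claim about $c_n(0)$ is immediate.

To compute $c_n'(0)$, differentiate the $L$ factors in turn. Since $K_0$ does not depend on the state and $\partial_\theta K_\theta$ has total mass zero, only the last factor contributes. Up to negligible terms, the $z$-marginal of $\partial_\theta K_\theta$ at $\theta=0$ is
$$\sum_{s\in V}p(s)\mathsf d_s-(\Lambda+p)\,p\,\dd z+\beta\,p\,\dd z$$
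for some scalar $\beta$. We integrate $z\cdot\ee-\mu$ against it, which removes the last term. We then average over the state. Up to negligible errors, $Y_j$ has the law of $-S_j$, and the $\tau_j$ are independent of the displacements with mean one. Writing $Z$ for a further independent step, we get
$$
-\mu p_0-\sum_{j=1}^M\mathbb E\big[(S_j\cdot\ee+\mu)\,p(-S_j)\big]-\sum_{j=0}^M\mathbb E\big[(Z\cdot\ee-\mu)\,p(Z+S_j)\big].
$$
The weight $\prod_{i=1}^{j+1}p(z_i)$ on the hyperplane $\sum z_i=0$ is permutation invariant, so $\mathbb E[S_j\,p(-S_j)]=0$. By exchangeability, the $j$-th term of the last sum is $\mathbb E[(S_m\cdot\ee/m-\mu)p(S_m)]$ with $m=j+1$. This is \eqref{kappa}, apart from the truncation of the kernel and the tail of the series, both of which are negligible.
\end{proof}

Lemma \ref{eff} proves \eqref{speed}. Define
$$
\bar b(y)=c_n(1/\lambda(y))\,\ee(y),\qquad\xi=b-\bar b,\qquad R_m=\sum_{j<m}\xi(X_j).
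$$
Then $|\nabla^i\bar b|\le C\delta^i$ for $i=1,2$. On $\mathcal E$ we have $|\xi|\le2\ell^2(N^{-1/2}+\delta)$ at the cells of $B_{5n}$.

\begin{lem}[Loss of memory]\label{mem}
Let $H=\{z:z\cdot\ee_0\le r\}$, and let $\sigma$ be a locally finite subset of $H$. Under $\mathbb P_\sigma$, let $\omega$ be the union of $\sigma$ and a Poisson process of intensity $\lambda\mathbf 1_{H^c}$. If $y\in\sigma\cap B_{4n}$ and $y\cdot\ee_0\ge r-3\ell^3$, then
$$\big|\mathbb E_\sigma P^Lb(y)-\bar b(y)\big|\le\ell^C\big(\delta+\mathbb P_\sigma(\mathcal E^c)\big).$$
\end{lem}

\begin{proof}
Put $\theta=1/\lambda(y)$ and $\ee=\ee(y)$, and start the walk at $y$. At $X_i$, let it wait an exponential time $t_i$ of rate $\theta\sum_{s\in\omega}p(X_i,s)$. This does not change the law of the positions. Given $\omega$, the history $(t_0,X_1,\dots,t_{k-1},X_k)$ has density
$$
\prod_{i<k}\theta p(X_i,X_{i+1})\cdot\exp\Big(-\theta\sum_{s\in\omega}\Lambda_k(s)\Big),\qquad\Lambda_k(z)=\sum_{i<k}t_i\,p(X_i,z).
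$$
Apply the Mecke formula to the distinct visited points outside $\sigma$. Tilting a Poisson process by $\exp(-\theta\sum_s\Lambda_k(s))$ multiplies its intensity by $e^{-\theta\Lambda_k}$. Hence, given the history, $\omega$ is the union of $V_k=\sigma\cup\{X_1,\dots,X_k\}$ and a Poisson process of intensity $\lambda e^{-\theta\Lambda_k}\mathbf 1_{H^c}$.

Suppose that $X_k$ is farther than $\ell$ from $H$, and write $\tilde p=p(X_k,\cdot)$. One more use of the Mecke formula gives the law of $(t_k,X_{k+1})$ conditional on the history:
\begin{equation}\label{exact}
\Big[\theta\sum_{s\in V_k}\tilde p(s)\mathsf d_s(\dd z)+\theta\lambda\tilde p\,e^{-\theta\Lambda_k-\theta t\tilde p}\dd z\Big]
\exp\Big(-\theta t\sum_{s\in V_k}\tilde p(s)-\int\lambda e^{-\theta\Lambda_k}(1-e^{-\theta t\tilde p})\Big)\dd t .
\end{equation}

Call a history \emph{good} if its holding times are at most $\ell$ and it satisfies \eqref{ball}. On $\mathcal E$ the waiting rates are at least $1/3$. By Lemma \ref{reg}, the history of length $L+1$ is therefore good except with probability $\mathbb P_\sigma(\mathcal E^c)$ plus a negligible amount.

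Consider a good history with $M\le k\le L$. By \eqref{ball}, $X_k$ is farther than $2\ell$ from $H$ and from every $X_i$ with $i\le k-M$. So \eqref{exact} applies, and it involves only the last $M$ steps. Within distance $(L+2)\ell$ of $y$, condition \eqref{model} and the positivity and Lipschitz continuity of $g$ give
$$\theta\lambda=1+O(\ell^C\delta),\qquad p(X_i,z)=p_\ee(z-X_i)\big(1+O(\ell^C\delta)\big).$$
For $t\le\ell$, all exponents in \eqref{exact} are $O(\ell)$. Thus, after translation by $X_k$, the density \eqref{exact} on $t\le\ell$ equals that in \eqref{K} times $1+O(\ell^C\delta)$. The two laws are within $\ell^C\delta$ in total variation.

We can therefore couple the pairs $(t_k,X_{k+1}-X_k)$, $M\le k\le L$, with the auxiliary chain started from the first $M$ pairs. The coupling fails with probability at most $L\ell^C\delta$ plus the probability of a bad history. Finally, $\mathbb E_\sigma P^Lb(y)$ is the mean of $X_{L+1}-X_L$, and all steps are bounded by $\ell$. Lemma \ref{eff} completes the proof.
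\end{proof}

\subsection{Cancellation of the sampling errors}

Tile $\R^d$ by unit cubes $Q$ with one axis along $\ee_0$, and put
$$\Gamma_m(x)=1+\sum_Q\Big(\sum_{j<m}\Pw_x(X_j\in Q)\Big)^2 .$$

\begin{lem}[Averaging]\label{avg}
With overwhelming probability, for all cells $x\in B_{3n}$ and all $1\le m\le T/\delta$,
$$|\Ew_xR_m|\le\ell^C\big(m\delta+N^{-1/2}\,\Gamma_m(x)^{1/2}\big).$$
\end{lem}

\begin{proof}
By the Mecke formula and a union bound, we may fix $m$ and a deterministic point $x$, which we add to $\omega$. Only the polynomially many cubes within reach of the walk are considered. Let $\zeta=P^Lb-\bar b$, so that $|\zeta|\le2\ell$ always. Since $|P^L\bar b-\bar b|\le CL\ell\delta$, on $\mathcal E$ we have $|\zeta|\le\gamma_1:=\ell^{C}(N^{-1/2}+\delta)$ at all reachable cells. Shifting the time index by $L$ gives, on $\mathcal E$,
$$
\Ew_xR_m=\sum_{j<m}P^j\xi(x)=\sum_{j<m}P^j\zeta(x)+O\big(\ell^C(N^{-1/2}+m\delta)\big).
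$$
For a cell $y$ and a cube $Q$, define
$$
\nu(y)=\sum_{j<m}\Pw_x\Big(X_j=y,\ \max_{i\le j}X_i\cdot\ee_0\le y\cdot\ee_0+\ell^3\Big),\qquad
\nu(Q)=\sum_{y\in Q}\nu(y),\qquad S_Q=\sum_{y\in Q}\nu(y)\zeta(y).
$$
By \eqref{ball}, on $\mathcal E$ the sum $\sum_{j<m}P^j\zeta(x)$ differs negligibly from $\sum_QS_Q$. Also $\sum_Q\nu(Q)\le m$ and $1+\sum_Q\nu(Q)^2\le\Gamma_m(x)$.

Let $H_Q=\{z:z\cdot\ee_0\le\sup_{y\in Q}y\cdot\ee_0+2\ell^3\}$, and let $U_Q$ be the $(L+1)\ell$-neighborhood of $Q$. The restriction of $\nu$ to $Q$ is determined by $\omega\cap H_Q$, and it vanishes if $x\notin H_Q$. The restriction of $\zeta$ to $Q$ is determined by $\omega\cap U_Q$.

Split the cubes into $\ell^{7d}$ classes according to their indices modulo $\ell^7$. Within one class the sets $U_Q$ are disjoint. Order the class so that the $\ee_0$-coordinate is non-decreasing. Let $\mathcal G_Q$ be generated by the restriction of $\omega$ to $H_Q\cup\bigcup_{Q'<Q}U_{Q'}$. These $\sigma$-fields increase, $\nu(Q)$ is $\mathcal G_Q$-measurable, and $S_Q$ is measurable for the next $\sigma$-field. Given $\mathcal G_Q$, the points in $U_Q\setminus H_Q$ still form a Poisson process of intensity $\lambda$. Lemma \ref{mem} with $\sigma=\omega\cap H_Q$ therefore gives
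$$|\mathbb E[S_Q\mid\mathcal G_Q]|\le\ell^C\nu(Q)\big(\delta+\mathbb P(\mathcal E^c\mid\omega\cap H_Q)\big).$$

Put $\tilde S_Q=S_Q\mathbf 1\{|S_Q|\le\gamma_1\nu(Q)\}$, which equals $S_Q$ on $\mathcal E$. The truncation changes the conditional mean by at most $2\ell\nu(Q)\mathbb P(\mathcal E^c\mid\mathcal G_Q)$. By Markov's inequality, all these conditional probabilities of $\mathcal E^c$ are at most $\delta$ with overwhelming probability. In that case
$$\sum_Q|\mathbb E[\tilde S_Q\mid\mathcal G_Q]|\le\ell^Cm\delta .$$

Let $Z$ be one coordinate of $\sum_Q(\tilde S_Q-\mathbb E[\tilde S_Q\mid\mathcal G_Q])$, summed over one class. Hoeffding's lemma, applied conditionally to each term, gives
$$\mathbb E\exp\Big(uZ-\tfrac12u^2\gamma_1^2\sum_Q\nu(Q)^2\Big)\le1\qquad(u\in\R).$$
Use Markov's inequality at level $e^\ell$ for all $u=\pm2^{-i}/\gamma_1$ with $0\le i\le\log_2n$. Then choose $i$ with $2^i$ comparable to $\Gamma_m(x)^{1/2}$. This yields $|Z|\le C\ell\gamma_1\Gamma_m(x)^{1/2}$ with overwhelming probability. Summing over the classes and using $\Gamma_m\le2m^2$ proves the lemma.
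\end{proof}

From now on we work on the intersection of $\mathcal E$ with the event of Lemma \ref{avg}. The rest of this appendix uses no further randomness of the sample. Put $\gamma=\sqrt\delta+N^{-1/2}\le2n^{-\eta/2}$, and define
$$
\psi_0(x)=x,\qquad\psi_{k+1}=\psi_k+\bar b(\psi_k),\qquad W_k=X_k-\psi_k(x),\qquad\Delta_{j+1}=X_{j+1}-X_j-b(X_j).
$$
The $\Delta_j$ are martingale differences bounded by $2\ell$. For $j<k\le T/\delta$, let
$$J_{k,j}=(I+\nabla\bar b(\psi_{k-1}))\cdots(I+\nabla\bar b(\psi_{j+1})),\qquad J_{k,k-1}=I.$$
These matrices depend on $x$ but not on the walk. They satisfy $\|J_{k,j}^{\pm1}\|\le C$ and $\|J_{k,j}-J_{k,j-1}\|\le C\delta$. The maps $\psi_k$ are uniformly bi-Lipschitz.

\begin{lem}[Concentration along the flow]\label{tube}
Let $x\in B_{2n}$ be a cell. Except with negligible $\Pw_x$-probability, for all $1\le k\le T/\delta$ we have $|R_k|\le\ell^C\gamma\sqrt k$, $|W_k|\le\ell^C\sqrt k$, and
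\begin{equation}\label{lin}
W_k=\sum_{j<k}J_{k,j}\big(\Delta_{j+1}+\xi(X_j)\big)+O(\ell^Ck\delta).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{ball}, the walk visits each cube at most $C\ell^3$ times, so $\Gamma_m\le C\ell^3m$. Lemma \ref{avg} then gives $|\Ew_yR_m|\le\beta\sqrt m$ for all cells $y\in B_{3n}$, with $\beta=\ell^C\gamma$.

We now use a dyadic decomposition as in \cite{PUW}. Fix $k$, and pad the sum $R_k$ with zeros to length $2^r$, where $k\le2^r<2k$. Let $(\mathcal F_j)$ be the filtration of the walk. Let $Z_{i,l}$ be the conditional expectation, given $\mathcal F_{l2^i}$, of the part of the sum with $l2^i\le j<(l+1)2^i$. By the Markov property, $|Z_{i,l}|\le\beta2^{i/2}$. With $Z_i=\sum_lZ_{i,l}$, we have $Z_0=R_k$, $|Z_r|\le\beta2^{r/2}$, and
$$Z_i-Z_{i+1}=\sum_l\big(Z_{i,2l+1}-\Ew_x[Z_{i,2l+1}\mid\mathcal F_{l2^{i+1}}]\big).$$
This is a sum of $2^{r-i-1}$ martingale differences bounded by $2\beta2^{i/2}$. By Azuma's inequality it is at most $C\ell\beta\sqrt k$, except with negligible probability. Summing over $i<r$ bounds $R_k$.

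Next,
$$W_{j+1}=W_j+\bar b(X_j)-\bar b(\psi_j)+\xi(X_j)+\Delta_{j+1}.$$
Azuma's inequality for $\sum\Delta_j$ and Gronwall's inequality give the bound on $W_k$. Finally, $\bar b(X_j)-\bar b(\psi_j)=\nabla\bar b(\psi_j)W_j+O(\delta^2|W_j|^2)$. Solving the linear recursion gives \eqref{lin}, because $\delta^2k^2\le Tk\delta$.
\end{proof}

\begin{lem}[Spreading of the walk]\label{spread}
For every $\alpha>0$ and large $n$, we have $\Gamma_m(x)\le n^\alpha\chi_m^2$ for all cells $x\in B_n$ and all $1\le m\le T/\delta$.
\end{lem}

\begin{proof}
\emph{One scale.} Let $0<\alpha<\eta/(2d+6)$. We claim that for all cells $x\in B_{2n}$ and all $z\in\R^d$,
\begin{equation}\label{anti}
\Pw_x\big(|X_k-z|\le\rho\sqrt k\big)\le C\rho^d\qquad\text{if }\rho\ge n^{-\alpha}\text{ and }n^{(2d+8)\alpha}\le k\le T/\delta .
\end{equation}
Summation by parts gives $|\sum_{j<k}J_{k,j}\xi(X_j)|\le C\max_{j\le k}|R_j|$. By Lemma \ref{tube}, except with negligible probability,
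$$k^{-1/2}W_k=S+O(\ell^C\gamma),\qquad S=k^{-1/2}\sum_{j<k}J_{k,j}\Delta_{j+1}.$$
Since $\ell^C\gamma\le\rho$, it suffices to prove the corresponding bound for $S$.

Lemmas \ref{reg} and \ref{tube} give $\Ew_x\|\Sigma^\omega(X_j)-\Sigma(\ee(\psi_j))\|\le\ell^C\gamma$. Let $\phi_j$ be the characteristic function of the sum of the first $j$ terms of $S$. Put $\Sigma_j=J_{k,j}\Sigma(\ee(\psi_j))J_{k,j}^{\mathrm T}$, so that $cI\le\Sigma_j\le CI$. Conditioning on $\mathcal F_j$ and expanding gives
$$
\phi_{j+1}(u)=\Big(1-\frac{u^{\mathrm T}\Sigma_ju}{2k}\Big)\phi_j(u)+O\Big(\ell^C\Big(\frac{\gamma|u|^2}k+\frac{|u|^3}{k^{3/2}}\Big)\Big).
$$
For $|u|\le n^\alpha$ the first factor lies in $[0,1]$, and hence
$$|\phi_k(u)|\le e^{-c|u|^2}+\ell^C\big(\gamma|u|^2+k^{-1/2}|u|^3\big).$$
The integral of the right side over $|u|\le n^\alpha$ is bounded, by our choice of $\alpha$ and $k$. Esseen's concentration inequality \cite[Lemma 7.17]{TV} states that
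$$\sup_z\Pw_x(|S-z|\le\rho)\le C\rho^d\int_{|u|\le1/\rho}|\phi_k(u)|\,\dd u .$$
This proves \eqref{anti}.

\emph{All scales.} Let $\pi(k)$ be the supremum of $\Pw_x(|X_k-z|\le1)$ over all $z$ and all cells with $|x|\le2n-k\ell$. For $k\ge2n^{(2d+8)\alpha}$, put $j=\lceil kn^{-2\alpha}\rceil$. Given $X_{k-j}$, the probability that $|X_k-z|\le1$ is at most $\pi(j)$. By Lemma \ref{tube}, it is negligible unless $|\psi_j(X_{k-j})-z|\le\ell^C\sqrt j$. This last condition confines $X_{k-j}$ to a ball of radius $C\ell^C\sqrt j$. Applying \eqref{anti} at time $k-j$ gives, up to a negligible term,
$$\pi(k)\le\ell^C(j/k)^{d/2}\,\pi(j).$$
After at most $1/\alpha$ iterations the time is below $2n^{(2d+8)\alpha}$, where we use $\pi\le1$. Thus
$$\pi(k)\le\ell^{C/\alpha}n^{d(d+4)\alpha}k^{-d/2}.$$
As $\alpha$ is arbitrarily small, $\pi(k)\le n^{o(1)}k^{-d/2}$.

\emph{Intersections.} We have $\Gamma_m-1=\sum_{i,j<m}\sum_Q\Pw_x(X_i\in Q)\Pw_x(X_j\in Q)$. For $i\le j$, note that $(\psi_j-\psi_i)\cdot\ee_0\ge a(j-i)$. By Lemma \ref{tube}, the inner sum is therefore negligible unless $j-i\le\ell^C\sqrt{j+1}$. In all cases it is at most $\sup_Q\Pw_x(X_j\in Q)\le n^{o(1)}(j+1)^{-d/2}$. Hence
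$$\Gamma_m\le n^{o(1)}\sum_{j=1}^mj^{(1-d)/2}\le n^{o(1)}\chi_m^2 .\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

\begin{proof}
\emph{Step 1: the local model.} Take expectations in \eqref{lin}. The exceptional event contributes negligibly, because the steps are bounded. The martingale terms vanish. Summation by parts and Lemmas \ref{avg} and \ref{spread} give, for cells $x\in B_n$,
$$
|\Ew_xW_k|\le C\max_{j\le k}|\Ew_xR_j|+\ell^Ck\delta\prec k\delta+\chi_kN^{-1/2}.
$$
Lemma \ref{tube} gives $\Ew_x|W_k|^2\le\ell^Ck$. By Taylor's formula, for all $f$ at once,
$$
|\Ew_xf(\delta X_k)-f(\delta\psi_k)|\le C\|f\|_{C^2}\big(\delta|\Ew_xW_k|+\delta^2\Ew_x|W_k|^2\big)\prec\|f\|_{C^2}\,\delta\,(k\delta+\chi_kN^{-1/2}).
$$
The points $\delta\psi_k$ are the Euler iterates, with step $\delta$, for the field $\bar b(\cdot/\delta)$. They differ from its flow by $O(k\delta^2)$. This proves \eqref{mainest} in the local model, and Lemma \ref{tube} proves \eqref{path} there.

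\emph{Step 2: the original walk for short times.} Fix $x_0\in\Omega$, translate it to the origin, and put $\ee_0=\hat v(x_0)$. Choose $r_0$ such that $\overline B_{5r_0}\subset\Omega$ and $\hat v\cdot\ee_0\ge1/2$ on this ball. Compose $q$ and $\hat v$ with a smooth map $\R^d\to B_{5r_0}$ that has bounded derivatives and is the identity on $B_{4r_0}$. Call the results $\tilde q$ and $\tilde v$. Then $\lambda(y)=N\tilde q(\delta y)$ and $\ee(y)=\tilde v(\delta y)$ satisfy \eqref{model}.

Couple the model process, scaled by $\delta$, with a Poisson process of intensity $nq$ so that they agree on $B_{4r_0}$. Condition the latter process on having exactly $n$ points. This produces the i.i.d.\ sample. The conditioning event has probability at least $cn^{-1/2}$, so overwhelming events remain overwhelming.

At a cell of $B_{3r_0}$, truncating the kernel removes a total weight of at most $Cne^{-c\ell^2}$, while on $\mathcal E$ the row sum is at least $cN$. So the two walks have negligibly different transition laws there. Put $T_0=r_0/(2\mu)$. By Lemma \ref{tube}, the model walk from a cell of $B_{r_0}$ stays in $B_{3r_0}$ for $k\delta\le T_0$, except with negligible probability. The two walks can thus be coupled up to that time with negligible failure probability. This proves \eqref{mainest} and \eqref{path} for cells in $B_{r_0}$ and $k\delta\le T_0$.

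\emph{Step 3: times up to $T$.} Choose a compact set $\KK'\subset\Omega$ containing $\KK$ in its interior. By a finite covering, Step 2 holds at all cells of $\KK'$ with a common $T_0>0$. Cut off the field $c_n(1/(Nq))\hat v$ inside $\Omega$, away from $\KK'$ and its short trajectories. By Lemma \ref{eff}, the field is then bounded in $C^2$ uniformly in $n$. Hence $\|f\circ\Psi_t\|_{C^2}\le C\|f\|_{C^2}$ for $t\le T$.

For admissible $(x,k)$, choose $0=j_0<\dots<j_m=k$ with gaps at most $T_0/\delta$ and with $m$ bounded. Since $|\Psi_tx-\Phi_tx|\le C/N$, induction over the blocks gives \eqref{path}. In particular, $X_{j_i}\in\KK'$ for all $i$, except with probability $n^{-D}$. With $u_i=f\circ\Psi_{(k-j_i)\delta}$, we have
$$
P^kf(x)-f(\Psi_{k\delta}x)=\sum_{i<m}\Ew_x\Big[\big(P^{j_{i+1}-j_i}u_{i+1}-u_{i+1}\circ\Psi_{(j_{i+1}-j_i)\delta}\big)(X_{j_i})\Big].
$$
Step 2 bounds each term, which proves \eqref{mainest}.
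\end{proof}

\section{Proof of Theorem \ref{lower}}\label{appC}

We use cut-off linear test functions and the functions $f_z(y)=1-e^{-|y-z|^2}$, which are comparable to $\min(1,|y-z|^2)$. Write $B=\overline B(x_0,4r_0)$. Decreasing $T_1$ only decreases the error. We may therefore assume that trajectories from $B$ move by at most $r_0$ up to time $T_1$, and that Step 2 of Appendix \ref{appB} applies on $B$ up to that time. With overwhelming probability there is a cell $x\in B(x_0,r_0)$.

\begin{proof}[Proof of (a)]
Let $k=\lfloor T_1/\delta\rfloor$ and $z=\Phi_{k\delta}x$. By \eqref{anti} with a small constant $\rho$, and by the coupling in Step 2, we have $\Pw_x(|X_k-z|\ge c\sqrt\delta)\ge1/2$. Testing with $f_z$ gives $\Err(P,\delta,\Phi)\ge c\delta$.

Suppose that $\kappa\ne0$. By \eqref{speed}, $\Psi_{k\delta}x=\Phi_sx$ with $c/N\le|s-k\delta|\le C/N$. Hence $|\Psi_{k\delta}x-z|\ge c/N$. If $1/N\ge n^\alpha\delta$, the error in \eqref{mainest} is $o(1/N)$, and a linear test function gives $\Err(P,\delta,\Phi)\ge c/N$. Otherwise the first bound already suffices.
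\end{proof}

\begin{proof}[Proof of (b)]
Fix $\alpha,D>0$ and put $r=n^{-1/d-\alpha}$. Cover $B$ by $O(r^{-d})$ balls of radius $6\mu r$ such that every ball of radius $3\mu r$ inside $B$ lies in one of them. Each contains more than $M_0$ cells with probability at most $(Cn^{-d\alpha})^{M_0}$. For a suitable constant $M_0$, with probability at least $1-n^{-D}$, no ball of radius $3\mu r$ in $B$ contains more than $M_0$ cells.

On this event, suppose that some pair $(\Pi,\tau)$ has $E:=\Err(\Pi,\tau,\Xi)\le rn^{-\alpha}$. Let $(X_j)$ now denote the chain with matrix $\Pi$. It does not move before time $\tau$, so linear test functions give $\tau\le CE$. Put $K=\lfloor T_1/\tau\rfloor$. Let $F:\R^d\to\R^d$ be bounded in $C^2$ and equal to the identity on $B(x_0,6r_0)$, and put $u_j=\Pi^jF$. For cells $y\in B$ and $j\le K$,
\begin{equation}\label{tests}
|u_j(y)-\Xi_{j\tau}y|\le CE,\qquad\Ew_y\min\big(1,|X_j-\Xi_{j\tau}y|^2\big)\le CE .
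\end{equation}
Under $\Pw_x$, the sequence $u_{K-j}(X_j)$ is a martingale. Its total variance is that of $F(X_K)$, which is at most $CE$ by \eqref{tests}.

Put $m=\lfloor r/\tau\rfloor$, and let $y\in B(x_0,3r_0)$ be a cell. Since $\tau\ll r$, we can find $M_0+1$ of the points $\Xi_{i\tau}y$, $i\le m$, with mutual distances at least $2cr$. They lie within $2\mu r$ of $y$. So one of them, say $\Xi_{i\tau}y$, has distance at least $cr$ from every cell. By \eqref{tests}, $\Pw_y(X_i\in B)\ge1/2$. On that event, for $m\le j\le K$,
$$
|u_{j-i}(X_i)-u_j(y)|\ge\big|\Xi_{(j-i)\tau}X_i-\Xi_{(j-i)\tau}\Xi_{i\tau}y\big|-CE\ge cr .
$$
Martingale increments are orthogonal. Hence every block of $m$ steps that starts in $B(x_0,3r_0)$ has conditional variance at least $cr^2$. By \eqref{tests}, each of the $\lfloor K/m\rfloor\ge c/r$ consecutive blocks starts there with $\Pw_x$-probability at least $1/2$. The total variance is therefore at least $cr$. This contradicts $E\le rn^{-\alpha}$ for large $n$. Thus every pair $(\Pi,\tau)$ has error greater than $n^{-1/d-2\alpha}$.
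\end{proof}

\end{document}
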